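\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathbb{S}^1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ve}{\varepsilon}

\title{On the exponentially small eigenvalues in Meckes' problem for a union of arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p_j$ be the eigenvalues of the kernel of the $n\times n$ unitary eigenvalue process, restricted to a fixed union of $m$ arcs. For one arc, Kryvonos and Saff found the average in $x$ of $|G(x,n)|=\#\{j:p_j>Ce^{-xn}\}$ with error $o(n)$. For every $m$, we determine each exponentially small $p_j$, down to the smallest, up to a factor $1+o(1)$. It is asymptotic to $-1/u_j$, where $u_j$ is the $j$th zero of a polynomial built from a constrained energy problem on the circle. For any $x_0>0$ this gives $|G(x,n)|$ exactly for all $x\ge x_0$ outside a set of measure $o(1)$. We also obtain the averaged formula with error $O(n^{-1}\log n)$. For each fixed $x>0$, with at most $m$ exceptions, we express the oscillating part of $|G(x,n)|$ through a theta function and bound it by $m-\frac12+o(1)$.
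\end{abstract}

\section{Introduction}

The eigenvalues $z_1,\dots,z_n$ of a Haar-distributed $n\times n$ unitary matrix form a determinantal process on the unit circle $\T$. Its kernel with respect to normalized arc length $\sigma$ is $\sum_{l<n}(z\bar\zeta)^l$.

Fix distinct points $a_1,\dots,a_{2m}\in\T$. They cut the circle into open arcs, which we assign alternately to two sets
$$E=\Gamma_1\cup\dots\cup\Gamma_m,\qquad F=\Gamma_{m+1}\cup\dots\cup\Gamma_{2m}.$$
Let $\N_i$ be the number of the $z_j$ in $\Gamma_i$, and let $\N=(\N_i)$. For any vector $v$ we write $v_E=v_1+\dots+v_m$.

The restriction of the kernel to $E$ has $n$ nonzero eigenvalues $1>p_1\ge\dots\ge p_n>0$. They are the eigenvalues of the $n\times n$ Toeplitz matrix with symbol $1_E$. By \cite{HKPV}, $\N_E$ is distributed as a sum of independent Bernoulli variables with means $p_j$, that is,
\begin{equation}\label{P}
P_n(u):=\E\,u^{\N_E}=\prod_{j=1}^n(1-p_j+p_ju).
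\end{equation}
The problem of E. Meckes, posed for one arc, is to describe the cardinality of
$$G(x,n):=\{j:p_j>Ce^{-xn}\},\qquad C>0\text{ fixed}.$$

Write $U^\nu(z)=\int\log\frac1{|z-t|}\,d\nu(t)$ and $I(\nu)=\int U^\nu d\nu$. Let $\Y$ be the simplex of probability vectors in $\R^{2m}$, and put
$$J(y):=\min\{I(\nu):\nu\in\mathcal P(\T),\ \nu(\Gamma_i)=y_i\text{ for all }i\},\qquad
\Lambda(x):=\max_{y\in\Y}\{xy_E-J(y)\}.$$
For $m=1$, L. Kryvonos and E. B. Saff \cite[Theorem 1.3]{KS}, building on an observation of T. Liu and Meckes, obtained the formula
\begin{equation}\label{KS}
\frac1{2\ve}\int_{\lambda-\ve}^{\lambda+\ve}|G(x,n)|\,dx=\frac n{2\ve}\big(\Lambda(\lambda+\ve)-\Lambda(\lambda-\ve)\big)+o(n),
\end{equation}
which we quote for $0<\ve<\lambda$.

We show that $J$ also determines the individual eigenvalues. Set $b(0):=1$ and
$$b(l):=e^{3l^2/4}\,l^{-l^2/2}\,(2\pi)^{-l/2}\prod_{j=0}^{l-1}j!,\qquad l\ge1 .$$
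By the asymptotics of the Barnes function, $l^{1/12}b(l)$ has a positive limit. Define the polynomial
$$W_n(u):=\sum_{\substack{k\in\Z_{\ge0}^{2m}\\ k_1+\dots+k_{2m}=n}}e^{-n^2J(k/n)}\,u^{k_E}\prod_{i>m}b(k_i),$$
and list its zeros so that $|u_1|\le\dots\le|u_n|$. Our main result is the following.

\begin{theorem}\label{main}
Fix $E$, $C>0$ and $x_0>0$, and let $n\to\infty$. Then
\begin{equation}\label{eig}
p_j=-\frac{1+o(1)}{u_j}\qquad\text{uniformly over all $j$ with }p_j\le e^{-x_0n}.
\end{equation}
For all $x\ge x_0$ outside a set of Lebesgue measure $o(1)$,
\begin{equation}\label{exact}
|G(x,n)|=\#\{j:\ C|u_j|<e^{xn}\}.
\end{equation}
Furthermore, for every fixed $\lambda>0$,
\begin{equation}\label{aver}
\int_{-\infty}^{\lambda}|G(x,n)|\,dx=n\Lambda\Big(\lambda-\frac{\log C}n\Big)+O\Big(\frac{\log n}n\Big).
\end{equation}
\end{theorem}

\noindent\textbf{Remark.} Subtracting two instances of \eqref{aver} gives \eqref{KS} with error $O(n^{-1}\log n)$, once the arguments of $\Lambda$ are shifted by $-n^{-1}\log C$. Exchanging $E$ and $F$ gives the analogue of \eqref{eig} for the eigenvalues exponentially close to $1$. We claim no rate in \eqref{eig}, and we do not treat individual eigenvalues at distance $e^{-o(n)}$ from both $0$ and $1$.

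\medskip
The energy problem is solved by the next theorem, which extends \cite[Theorem 1.4]{KS} to several arcs; see \cite{MFS} for the real line. Let $\nu_y$ be the minimizer for $J(y)$, let $y(x)$ be the maximizer for $\Lambda(x)$, and put $\mu_x:=\nu_{y(x)}$ and $A(z):=\prod_l(z-a_l)$.

\begin{theorem}\label{energy}
The extremals $\nu_y$ and $y(x)$ are unique. The functions $J$ and $y(x)$ are continuous, and $\Lambda'(x)=y(x)_E$. Moreover:

i) There is a monic polynomial $B_y$ of degree $2m$, continuous in $y\in\Y$ and with all zeros on $\T$, such that $B_y/A$ is real on $\T$ and
$$d\nu_y=\sqrt{\max(B_y/A,0)}\;d\sigma .$$

ii) Call $y$ \emph{admissible} if $B_y/A>0$ on $E$ and $B_y$ has two zeros, counted with multiplicity, in each $\Gamma_i$, $i>m$. The admissible vectors form a relatively open subset of $\Y$ that contains $y(x)$ for every $x>0$.

iii) For $x>0$ there is a constant $c_x$ such that $h_x:=2U^{\mu_x}-c_x$ equals $x$ on $E$, is nonnegative on $F$, and vanishes on $F\cap\operatorname{supp}\mu_x$. Call $x$ \emph{critical} if $h_x$ has a zero in an arc $\Gamma_i$ with $\mu_x(\Gamma_i)=0$. There are at most $m$ critical values.
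\end{theorem}

For admissible $y$ we define $2m$ disjoint \emph{bands} $K_i(y)$. For $i\le m$ the band is $\overline{\Gamma_i}$. For $i>m$ it is the closed subarc of $\Gamma_i$ between the two zeros of $B_y$; this is a single point exactly when $y_i=0$.

At a noncritical $x>0$ the answer takes a simpler form. Let $\I$ be the set of $i$ with $y_i(x)>0$, and write $|\I|=g+1$, so that $g\le2m-1$. We identify $\R^\I$ with the vectors that vanish off $\I$. For $v\in\R^\I$ with sum zero, let $Q(v)$ be the least energy of a signed measure on $\operatorname{supp}\mu_x$ with mass $v_i$ on the $i$th band. This is a positive definite quadratic form. For $\omega\in\R^\I$ with integer sum, consider the theta series
$$\Theta_\omega(u):=\sum_{k\in\Z^\I,\ \sum k_i=\sum\omega_i}e^{-Q(k-\omega)}u^{k_E},\qquad u\in\C\setminus\{0\}.$$
Let $\kappa(\omega,r)$ be its winding number along circles $|u|=\rho$ with $\rho<r$ close to $r$. Then $\kappa(\omega,r)-\omega_E$ is $\Z^\I$-periodic in $\omega$.

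\begin{theorem}\label{theta}
Fix $E$, $C>0$ and a noncritical $x>0$. All zeros of every $\Theta_\omega$ are negative. For each $\delta>0$ and all sufficiently large $n$,
\begin{equation}\label{sand}
\kappa\big(ny(x),e^{-\delta}/C\big)\le|G(x,n)|\le\kappa\big(ny(x),e^{\delta}/C\big).
\end{equation}
Furthermore, $\Lambda''(x)$ exists and
\begin{equation}\label{half}
\limsup_{n\to\infty}\Big||G(x,n)|-n\Lambda'(x)+\Lambda''(x)\log C\Big|\le\frac g2\le m-\frac12 .
\end{equation}
\end{theorem}

\noindent\textbf{Remark.} The constant $m-\frac12$ is optimal for $m=1$ and within a factor $2$ of optimal in general. Indeed, let $E$ be invariant under rotation by $2\pi/m$. If $m$ divides $n$, the Toeplitz matrix splits into $m$ equal blocks, so $m$ divides $|G(x,n)|$. For small $x>0$ we have $\mu_x(F)>0$, and then $\Lambda''(x)>0$ by Lemma \ref{second}. Choosing $C$ with $\Lambda''(x)\log C=m/2$ makes the left side of \eqref{half} at least $m/2$.

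\medskip
To prove these results we replace the large deviation principle used in \cite{KS} by an asymptotic equivalence. For a real-analytic $\phi:\T\to\R$ put
$$Z_k(\phi):=\E\Big[1_{\{\N=k\}}\,e^{\sum_j\phi(z_j)}\Big].$$

\begin{theorem}\label{occup}
Let $y^*$ be admissible. There is a constant $a(y^*,\phi)\in(0,\infty)$ such that, as $n=\sum k_i\to\infty$ and $k/n\to y^*$,
$$Z_k(\phi)\sim a(y^*,\phi)\,n^{-m/4}\exp\Big(-n^2J(k/n)+n\int\phi\,d\nu_{k/n}\Big)\prod_{i>m}b(k_i).$$
Given $\N=k$, the probability that some $z_j$ lies outside a fixed neighborhood of $\bigcup_iK_i(y^*)$ is exponentially small in $n$.
\end{theorem}

Theorem \ref{occup} belongs to the theory of log gases with several cuts. The appearance of theta functions through a sum over occupation numbers was explained by G. Bonnet, F. David and B. Eynard \cite{BDE}, and established by M. Shcherbina \cite{Sh1} and by G. Borot and A. Guionnet \cite{BG}. When all $y_i^*>0$, the theorem is a circle version of the leading terms of the expansion in \cite{BG}. Here any of the $k_i$ with $i>m$ may also stay bounded or grow arbitrarily slowly. This is what carries \eqref{eig} through the critical values and down to $p_n$. The corresponding transition on the line, the birth of a cut, is studied in \cite{Ey,Cl}.

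Our proof combines the change of variables method of \cite{Sh2,BFG} with a loop equation as in \cite{Jo}. For one arc and exponentially large $u>0$, the determinant \eqref{P} was studied by C. Charlier and T. Claeys \cite{CC1,CC2}, who anticipated theta functions in its expansion. Determinant asymptotics were used to locate Toeplitz eigenvalues in the bulk of the spectrum in \cite{DIK2}.

The $p_j$ have also been studied in operator theory. For one arc, D. Slepian \cite{Sl} derived asymptotic formulas for individual eigenvalues from a commuting differential operator. We use no such operator, and the main content of \eqref{eig} is the case $m\ge2$. S. Finski \cite{Fi} found the limit distribution of $n^{-1}\log p_j$ for very general Toeplitz operators. In our setting that corresponds to an error $o(n)$ in $|G(x,n)|$ and a factor $e^{o(n)}$ in $p_j$. Nonasymptotic upper bounds for $\#\{j:\ve<p_j<1-\ve\}$ are given in \cite{KRD} for one arc and in \cite{GHM} for several. For the sine kernel on one interval, see \cite{Az} and the references there.

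In Section \ref{s2} we derive Theorems \ref{main} and \ref{theta}. Section \ref{s3} treats the energy problem, and Section \ref{s4} contains the proof of Theorem \ref{occup}. The letters $c,c'$ denote positive constants that may change from line to line.

\section{Asymptotics for $p_j$}\label{s2}

\subsection{Auxiliary results}

Let $L=\sum_j\delta_{z_j}$. The theorem of F. Hiai and D. Petz \cite{HP} gives
$$\limsup n^{-2}\log\PP(L/n\in\mathcal C)\le-\inf_{\mathcal C}I$$
for weakly closed $\mathcal C\subset\mathcal P(\T)$. Intersect $\mathcal C$ with the closed sets $\{\nu:\nu(\overline{\Gamma_i})\ge y_i-\ve\text{ for all }i\}$ and let $\ve\to0$. Since $I$ is lower semicontinuous and measures of finite energy have no atoms, we get, whenever $k/n\to y$,
\begin{equation}\label{ldp}
\limsup n^{-2}\log\PP(\N=k,\ L/n\in\mathcal C)\le-\inf\{I(\nu):\nu\in\mathcal C,\ \nu(\Gamma_i)=y_i\text{ for all }i\}.
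\end{equation}
In particular, $Z_k(\phi)\le e^{-n^2J(k/n)+o(n^2)}$ uniformly in $k$.

Put $R_x(y):=J(y)-xy_E+\Lambda(x)$. This function is nonnegative and vanishes only at $y(x)$. For $x>0$ and any probability measure $\nu$ of finite energy, expanding $I$ around $\mu_x$ and using Theorem \ref{energy} iii) gives
\begin{equation}\label{ident}
I(\nu)-x\nu(E)+\Lambda(x)=I(\nu-\mu_x)+\int_Fh_x\,d\nu .
\end{equation}

\begin{lemma}\label{compare}
Let $x_n\to x>0$, $t_n=e^{nx_n}$, and $\tilde p_j=p_jt_n/(1-p_j+p_jt_n)$. Then

a) $\log P_n(t_n)=n^2\Lambda(x_n)+O(\log n)$;

b) $\sum_j\tilde p_j(1-\tilde p_j)=O(1)$;

c) with $l_n=\lfloor\sum_j\tilde p_j\rfloor$, the functions
$$f_n(u)=u^{-l_n}\frac{P_n(t_nu)}{P_n(t_n)},\qquad \tilde f_n(u)=u^{-l_n}\frac{W_n(t_nu)}{W_n(t_n)}$$
are locally uniformly bounded in $\C\setminus\{0\}$, and $f_n-\tilde f_n\to0$ locally uniformly there.
\end{lemma}

\begin{proof}
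a) Write $y=y(x_n)$. Choose $k_i=\lfloor ny_i\rfloor$ for $i\ge2$, and choose $k_1$ so that $\sum k_i=n$. For $y_i>0$ let $\lambda_i$ be the normalized restriction of $\mu_{x_n}$ to $\Gamma_i$. Taking $\nu=\sum(k_i/n)\lambda_i$ in \eqref{ident}, we find
$$n^2R_{x_n}(k/n)\le2m\sum_{y_i>0}(k_i-ny_i)^2I(\lambda_i).$$
By Theorem \ref{energy}, $I(\lambda_i)=O(1)$ for $i\le m$. For $i>m$ the density of $\lambda_i$ is $O(1/y_i)$, so $I(\lambda_i)\le\log(1/y_i)+O(1)$, while $|k_i-ny_i|\le\min(1,ny_i)$. The sum is therefore $O(\log n)$. Since $W_n$ is a sum of polynomially many terms and $R_{x_n}\ge0$, it follows that
$$\log W_n(t_n)=n^2\Lambda(x_n)+O(\log n).$$

We compare this with $P_n(t_n)=\sum_kZ_k(0)t_n^{k_E}$. Outside any fixed neighborhood of $y(x)$, the function $R_{x_n}$ is eventually bounded below by a positive constant. By \eqref{ldp} we can thus choose $\delta_n\to0$ so slowly that the terms with $|k/n-y(x)|>\delta_n$ contribute at most
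\begin{equation}\label{far}
\exp\big(n^2\Lambda(x_n)-n^{3/2}\big)
\end{equation}
to either sum. By Theorem \ref{occup}, the remaining terms of the two sums are in the ratio $(1+o(1))\,a(y(x),0)\,n^{-m/4}$, uniformly in $k$. This proves a).

b) Tilt $\PP$ by $t_n^{\N_E}$. By \eqref{P}, the sum in b) is the variance of $\N_E$ under the tilted law. This law is determinantal. Its kernel is that of the projection $\Pi$ onto the polynomials of degree less than $n$ in $L^2((1_F+t_n1_E)\sigma)$. For a Lipschitz function $\chi$,
$$\operatorname{Var}\sum_j\chi(z_j)=\tfrac12\|[\chi,\Pi]\|_{HS}^2\le\tfrac12\operatorname{Lip}(\chi)^2\|[z,\Pi]\|_{HS}^2=\operatorname{Lip}(\chi)^2\|(1-\Pi)z\Pi\|_{HS}^2 .$$
The last operator is a contraction of rank one, so the variance is at most $\operatorname{Lip}(\chi)^2$.

Take $\chi=1$ near $\overline E$ and $\chi=0$ near the other bands of $y(x)$. Tilting does not change the conditional law given $\N$. Hence \eqref{far} and the last assertion of Theorem \ref{occup} show that $\N_E=\sum_j\chi(z_j)$ with tilted probability $1-o(n^{-2})$. This proves b).

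c) A centered variable $X$ with $|X|\le1$ satisfies $\E e^{sX}\le\exp(e^{|s|}\E X^2)$. Applying this to each Bernoulli variable and using b), we see that $f_n(|u|)$ is locally uniformly bounded. The termwise comparison in a) gives
$$|f_n(u)-\tilde f_n(u)|\le o(1)f_n(|u|)+e^{-n^{3/2}+O(n)},$$
and $|f_n(u)|\le f_n(|u|)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
The zeros of $P_n$ are $-r_j$, where $r_j=(1-p_j)/p_j$ is nondecreasing in $j$. We have $r_n\le e^{cn}$. Indeed, $p_n$ is the minimum of $\int_E|q|^2d\sigma/\int|q|^2d\sigma$ over polynomials $q$ of degree less than $n$. Lagrange interpolation at $n$ equally spaced points of an arc in $E$, averaged over shifts of the nodes, bounds this ratio below by $e^{-cn}$.

Let $x_n\to x>0$. By Lemma \ref{compare}, along a subsequence $f_n$ and $\tilde f_n$ have a common limit $f$ with $f(1)=1$. By Hurwitz's theorem all zeros of $f$ are negative. If $\rho>0$ and $f(-\rho)\ne0$, the argument principle shows that $P_n$ and $W_n$ eventually have equally many zeros in $|u|<\rho t_n$. Thus, for all $j$,
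\begin{equation}\label{same}
r_j<\rho t_n\iff|u_j|<\rho t_n .
\end{equation}

Take any sequence of indices $j=j_n$ with $p_j\le e^{-x_0n}$, and set $t_n=r_j$. After passing to a subsequence, $x_n=n^{-1}\log t_n$ converges in $(0,\infty)$, and the limit $f$ exists. For small $\ve$, the only zero of $f$ in $e^{-\ve}\le|u|\le e^\ve$ is $-1$. By \eqref{same}, the zero $u_j/r_j$ of $\tilde f_n$ eventually lies in this annulus, so it tends to $-1$. Since $p_jr_j\to1$, this proves \eqref{eig}.

Now apply \eqref{same} with $x_n=x_0/2$. It shows that, for large $n$, every $j$ with $C\max(1/p_j,|u_j|)\ge e^{x_0n}$ satisfies $p_j\le e^{-x_0n/3}$. At a point $x\ge x_0$, the equality \eqref{exact} can fail only if $x$ lies between $n^{-1}\log(C/p_j)$ and $n^{-1}\log(C|u_j|)$ for such a $j$. There are at most $n$ of these intervals. By \eqref{eig}, with $x_0/3$ in place of $x_0$, their lengths are uniformly $o(1/n)$. This proves \eqref{exact}.

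Finally, take $t_n=e^{n\lambda}/C$. The left side of \eqref{aver} equals $n^{-1}\sum_j\log^+(p_jt_n)$. We have
$$0\le\log(1-p_j+p_jt_n)-\log\max(1-p_j,p_jt_n)=-\log\max(\tilde p_j,1-\tilde p_j)\le4\tilde p_j(1-\tilde p_j),$$
and $\log\max(1-p_j,p_jt_n)=\log^+(p_jt_n)+O(1/t_n)$. Summing over $j$ and using parts a) and b) of Lemma \ref{compare} gives \eqref{aver}.
\end{proof}

\subsection{Proof of Theorem \ref{theta}}

\begin{proof}
Write $y=y(x)$. We use the measures $\eta_v$, the harmonic measure vector $\varpi(z)$ and the vector $\tau$ introduced in Section \ref{s32}.

\textbf{Step 1.} The limit of the generating function.

Put $P_n^\phi(u)=\sum_kZ_k(\phi)u^{k_E}$. By Heine's formula, $P_n^\phi(u)=\det(T_F+uT_E)$, where $T_E$ and $T_F$ are the Gram matrices of $1,\dots,z^{n-1}$ for the measure $e^\phi\sigma$ on $E$ and on $F$. Both are positive definite, so all zeros are negative. The number $N_n^\phi(r)$ of zeros in $|u|<r$ is the positive index of the Hermitian form
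\begin{equation}\label{form}
\int|q|^2e^\phi(r1_E-1_F)\,d\sigma,\qquad\deg q<n .
\end{equation}

Define $d(\phi)\in\R^\I$, with sum zero, by $2Q(d(\phi),v)=\int\phi\,d\eta_v$ for all $v$. Since $v\mapsto\eta_v$ is injective, every vector with sum zero equals $d(\phi)$ for some trigonometric polynomial $\phi$.

As in \eqref{far}, only the terms with $|k/n-y|\le\delta_n$ matter in $P_n^\phi(e^{nx}u)$. For these, Theorem \ref{occup} shows that $Z_k(\phi)e^{nxk_E}$ equals, up to a factor independent of $k$,
$$(1+o(1))\exp\Big(-n^2R_x(k/n)+n\int\phi\,d(\nu_{k/n}-\mu_x)\Big)\prod_{i\notin\I}b(k_i).$$
Let $v=k-ny$. By \eqref{ident} and \eqref{sob}, the term containing $\phi$ is $O(nR_x(k/n)^{1/2})$. By \eqref{coerc}, the whole expression is then at most
$$c'\exp\Big(-c|v|^2-cn\sum_{i\notin\I}k_i\Big).$$
For bounded $v\in\R^\I$ it equals $\exp(-Q(v)+2Q(d(\phi),v)+o(1))$, by Lemma \ref{second}.

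Suppose that $k^{(n)}\in\Z^\I$ and $ny-k^{(n)}\to\omega$ along a subsequence. Dominated convergence gives
\begin{equation}\label{limit}
u^{-k_E^{(n)}}\frac{P_n^\phi(e^{nx}u)}{P_n^\phi(e^{nx})}\longrightarrow\frac{\Theta_{\omega+d(\phi)}(u)}{\Theta_{\omega+d(\phi)}(1)}
\end{equation}
locally uniformly in $\C\setminus\{0\}$. By Dirichlet's approximation theorem, $\omega=0$ occurs for some subsequence. Since $d(\phi)$ is arbitrary, Hurwitz's theorem and periodicity show that every $\Theta_\omega$ has only negative zeros.

To prove \eqref{sand}, take $\phi=0$ and note that every subsequence has a further subsequence as above. Choose $\rho_-\in(e^{-\delta}/C,1/C)$ and $\rho_+\in(1/C,e^\delta/C)$ with $\Theta_\omega(-\rho_\pm)\ne0$. By \eqref{limit}, eventually
$$N_n^0(\rho_\pm e^{nx})=k_E^{(n)}+\kappa(\omega,\rho_\pm)=\kappa(ny,\rho_\pm).$$
Since $|G(x,n)|=N_n^0(e^{nx}/C-1)$ and $\kappa$ is nondecreasing in $r$, \eqref{sand} follows.

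\textbf{Step 2.} An interlacing inequality.

Completing the square gives
\begin{equation}\label{shift}
\kappa(\omega,e^s)=\kappa(\omega+s\tau,1).
\end{equation}
Call $\omega$ \emph{generic} if $\Theta_\omega(-1)\ne0$. The periodic function $\mathcal E(\omega):=\kappa(\omega,1)-\omega_E$ is continuous on the open set of generic points. It is odd there, because $\Theta_{-\omega}(u)=\Theta_\omega(1/u)$.

Let $\zeta_1,\dots,\zeta_g$ lie in the open unit disc, and suppose that $\omega$ and $\omega'=\omega+\sum_l\varpi(\zeta_l)$ are generic. We claim that
\begin{equation}\label{inter}
\mathcal E(\omega)\le\mathcal E(\omega')+g .
\end{equation}
By periodicity we may assume $\omega=d(\phi)$. Put $\psi(t)=\phi(t)-2\sum_l\log|t-\zeta_l|$. Multiplication by $\prod_l(z-\zeta_l)$ identifies the form \eqref{form} for $(n,\phi)$ with a restriction of the form for $(n+g,\psi)$. Therefore
$$N_n^\phi(e^{nx})\le N_{n+g}^\psi\big(e^{-gx}e^{(n+g)x}\big).$$
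By \eqref{harm}, $d(\psi)=\omega+\sum_l(\varpi(\zeta_l)-\varpi(\infty))$, and $gy+d(\psi)-gx\tau=\omega'$. Apply \eqref{limit} and \eqref{shift} to both sides, along a subsequence with $ny-k^{(n)}\to0$. We obtain $\kappa(\omega,1)\le\kappa(\omega',1)$. Since $\omega'_E-\omega_E\le g$, this gives \eqref{inter}.

\textbf{Step 3.} Proof of \eqref{half}.

The vectors with integer sum, taken modulo $\Z^\I$, form a torus with coordinates $\omega_i$, $i\in\I\setminus\{1\}$. For each such $i$, let one of the points $\zeta_l$ run along a chord from the first band to the $i$th. Then $\varpi(\zeta_l)$ moves continuously from the first coordinate vector to the $i$th. The sum $\sum_l\varpi(\zeta_l)$ thus defines a map of $\R^g/\Z^g$ to itself that is homotopic to the identity. Such a map is onto. Hence the values taken with all $|\zeta_l|<1$ are dense.

For generic $\omega$ we may therefore let $\omega'\to-\omega$ modulo $\Z^\I$ in \eqref{inter}, which gives $2\mathcal E(\omega)\le g$. By oddness, $|\mathcal E(\omega)|\le g/2$. Now use \eqref{shift}, the equality $\tau_E=\Lambda''(x)$, and the left continuity of $\kappa$ in $r$. We find
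$$|\kappa(\omega,r)-\omega_E-\Lambda''(x)\log r|\le g/2$$
for all $\omega$ and $r$. Substituting in \eqref{sand} and letting $\delta\to0$ proves \eqref{half}.
\end{proof}

\section{Solution to the energy problem}\label{s3}

On the circle, $I(\nu)=\sum_{l\ge1}|\hat\nu(l)|^2/l$. So $I$ is strictly convex on probability measures of finite energy, and for signed measures $\eta$ of total mass zero
\begin{equation}\label{sob}
\Big|\int f\,d\eta\Big|\le c\,\|f\|_{H^{1/2}}\,I(\eta)^{1/2}.
\end{equation}

We use variations of the independent variable, as in \cite{MFR}. For a smooth function $v$ of $t=e^{\ii\theta}$, put
$$D_v(\nu):=\iint\frac{v(\theta)-v(\theta')}2\cot\frac{\theta-\theta'}2\,d\nu\,d\nu ,$$
with the integrand extended continuously to the diagonal. If $v$ is real and vanishes at all the $a_l$, then $T_\ve(\theta)=\theta+\ve v(\theta)$ preserves each $\Gamma_i$ for small $\ve$. Moreover,
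\begin{equation}\label{var}
\iint\log\bigg|\frac{e^{\ii T_\ve\theta}-e^{\ii T_\ve\theta'}}{e^{\ii\theta}-e^{\ii\theta'}}\bigg|\,d\nu\,d\nu=\ve D_v(\nu)+O\big(\ve^2\nu(\T)^2\big),
\end{equation}
uniformly for $v$ bounded in $C^1$.

Let $q_z(t)=(t+z)/(t-z)$ and $\Phi_\nu(z)=\int q_z\,d\nu$. Fix smooth functions $e_l$ with $e_l(a_{l'})=\delta_{ll'}$. Then $v_z:=q_z-\sum_lq_z(a_l)e_l$ vanishes at all the $a_l$. From the identities
$$\cot\frac{\theta-\theta'}2=\ii\,\frac{t+t'}{t-t'},\qquad(q_z(t)-q_z(t'))\frac{t+t'}{t-t'}=1-q_z(t)q_z(t')$$
we obtain, for a probability measure $\nu$ and $z$ off its support,
\begin{equation}\label{loop}
\Phi_\nu(z)^2-1=2\ii D_{v_z}(\nu)+2\ii\sum_lD_{e_l}(\nu)\,q_z(a_l).
\end{equation}

\subsection{Proof of Theorem \ref{energy}}

\begin{proof}
The constraints pass to weak limits of finite energy, since these have no atoms. Hence $\nu_y$ exists and is unique, and $J$ is strictly convex and lower semicontinuous. A finite convex function on a simplex is upper semicontinuous, so $J$ is continuous. Uniqueness then gives the weak continuity of $\nu_y$, the continuity of $y(x)$, and the formula for $\Lambda'$.

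\textbf{Step 1.} The density.

By minimality and \eqref{var}, $D_v(\nu_y)=0$ whenever $v$ vanishes at the $a_l$. So \eqref{loop} shows that $\Phi:=\Phi_{\nu_y}$ satisfies $\Phi^2=B_y/A$ off $\T$, for a polynomial $B_y$ that is continuous in $y$. It is monic of degree $2m$ because $\Phi(\infty)=-1$. Its zeros lie on $\T$ because $\operatorname{Re}\Phi\ne0$ elsewhere. The ratio $B_y/A$ is real on $\T$ because $\Phi(1/\bar z)=-\overline{\Phi(z)}$.

Since $|\Phi|\le c|A|^{-1/2}$ in the disc, $\Phi$ lies in the Hardy spaces $H^p$, $p<2$. Therefore $d\nu_y=\operatorname{Re}\Phi\,d\sigma$, which proves i). It also follows that $U^{\nu_y}$ is continuous and
\begin{equation}\label{deriv}
\frac d{d\theta}\,2U^{\nu_y}(e^{\ii\theta})=-\operatorname{Im}\Phi(e^{\ii\theta}).
\end{equation}
Off the support, $U^{\nu_y}(e^{\ii\theta})$ is strictly convex in $\theta$, as $-\log|\sin(\theta/2)|$ is.

\textbf{Step 2.} The support of $\mu_x$.

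The measure $\mu_x$ minimizes $I(\nu)-x\nu(E)$. So, for a suitable $c_x$, we have $h_x\ge x1_E$ on $E\cup F$, with equality on the support. By convexity $h_x<x$ off the support. Hence $E$ lies in the support and $h_x=x$ on $\overline E$.

Let $i>m$. Since $h_x=x>0$ at both ends of $\Gamma_i$, the support meets $\Gamma_i$ in a compact set. If this set is nonempty, its two extreme points are zeros of $B_{y(x)}$. If it is empty, $\Phi$ is holomorphic near $\Gamma_i$, and it vanishes somewhere on $\Gamma_i$ by Rolle's theorem and \eqref{deriv}. This gives a double zero of $B_{y(x)}$.

All $2m$ zeros are now accounted for, so $y(x)$ is admissible. Admissibility is an open condition because the zeros of $B_y$ move continuously along $\T$.

\textbf{Step 3.} The critical values.

Let $x'>x$. Then $h_x\le h_{x'}$ on the support of $\mu_x$. By the principle of domination \cite[Theorem II.3.2]{ST}, this inequality holds in all of $\C$.

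Suppose $\mu_x(\Gamma_i)=0$. By strict convexity $h_x$ has at most one zero in $\Gamma_i$. The same is then true of $h_{x'}$, so $\mu_{x'}(\Gamma_i)=0$. The function $h_{x'}-h_x$ is nonnegative, harmonic and not identically zero in the domain $(\C\setminus\T)\cup\Gamma_i$. It is therefore positive there, and $h_{x'}>0$ on $\Gamma_i$. Thus each arc of $F$ produces at most one critical value.
\end{proof}

For admissible $y$ and $i>m$, \eqref{deriv} and convexity give a fact that we use below. The potential $U^{\nu_y}$ is constant on $K_i(y)$, and it increases strictly as one moves from $K_i(y)$ towards either end of $\Gamma_i$.

\subsection{The second variation}\label{s32}

Fix a noncritical $x>0$, and write $y=y(x)$ and $K=\operatorname{supp}\mu_x$. For $i\in\I$, let $\varpi_i(z)$ be the harmonic measure of the $i$th band in $\overline\C\setminus K$.

Each function $\sum_ic_i(\varpi_i-\varpi_i(\infty))$ with real $c_i$ is the potential of a signed measure on $K$. This measure has total mass zero, and its density has at most inverse square root singularities at the endpoints. If its masses on the bands are $v_i$, its energy is $\sum c_iv_i$. So $v=0$ only when all the $c_i$ are equal. By a dimension count, each $v$ with sum zero comes from exactly one such measure, which we call $\eta_v$.

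Since $U^{\eta_v}$ is constant on each band, $\eta_v$ has least energy among the measures on $K$ with masses $v$. Thus $Q$ has the bilinear form $Q(v',v)=\int U^{\eta_v}d\eta_{v'}$. Define $\tau$, with sum zero, by $2Q(\tau,v)=v_E$ for all $v$. Then
\begin{equation}\label{harm}
U^{\eta_v}(z)=Q\big(\varpi(z)-\varpi(\infty),v\big),\qquad y-\varpi(\infty)=x\tau .
\end{equation}
The first identity is immediate from the definitions. For the second, subtract from $\mu_x$ the equilibrium measure of $K$, whose masses are $\varpi(\infty)$. On $K$, twice the potential of the difference is $x1_{\overline E}$ plus a constant. Integrating it against $\eta_v$ gives $2Q(y-\varpi(\infty),v)=xv_E$.

\begin{lemma}\label{second}
For $y'\in\Y$ near $y$,
\begin{equation}\label{coerc}
R_x(y')\ge c|y'-y|^2+c\sum_{i\notin\I}y_i' .
\end{equation}
If $s_n\to0$, $s_n\neq0$, and $v_n\to v$ are vectors in $\R^\I$ with sum zero, then
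$$s_n^{-2}R_x(y+s_nv_n)\to Q(v),\qquad \eta^{(n)}:=s_n^{-1}(\nu_{y+s_nv_n}-\mu_x)\to\eta_v\ \text{ in energy}.$$
Finally, $\Lambda''(x)=\tau_E=2Q(\tau)$, and this is positive if $\mu_x(F)>0$.
\end{lemma}

\begin{proof}
The bands depend continuously on $y'$. So $y_i'-y_i=\int\chi_i\,d(\nu_{y'}-\mu_x)$ for fixed smooth functions $\chi_i$. Also $h_x\ge c$ on $\Gamma_i$ for $i\notin\I$, since $x$ is not critical. Now \eqref{coerc} follows from \eqref{ident} and \eqref{sob}.

Approximate $\eta_v$ in energy by measures with bounded density that are supported away from the endpoints of $K$, and correct their masses to $v_n$. Adding $s_n$ times such a measure to $\mu_x$ preserves positivity for large $n$. By \eqref{ident},
$$I(\eta^{(n)})\le s_n^{-2}R_x(y+s_nv_n)\le Q(v)+o(1).$$

The derivative of $U^{\eta_v}$ on $\T$ lies in $L^p$ for $1<p<2$. Hence $U^{\eta_v}$ is an $H^{1/2}$ limit of smooth functions that are constant near each band, with the same constants as $U^{\eta_v}$. The supports of the $\eta^{(n)}$ eventually lie in any neighborhood of $K$. So \eqref{sob} gives $\int U^{\eta_v}d\eta^{(n)}\to Q(v)$. Therefore
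$$0\le I(\eta^{(n)}-\eta_v)=I(\eta^{(n)})-Q(v)+o(1),$$
and both limits follow.

By Theorem \ref{energy} i), $h_{x+s}\to h_x$ uniformly on $\T$ as $s\to0$. So $y(x+s)\in\R^\I$ for small $s$. The vector $v=(y(x+s)-y)/s$ maximizes $v_E-s^{-2}R_x(y+sv)$, and it is bounded by \eqref{coerc}. It therefore tends to the maximizer $\tau$ of $v_E-Q(v)$. This gives $\Lambda''(x)=\tau_E$. If $\mu_x(F)>0$, the functional $v\mapsto v_E$ is nonzero, so $\tau\ne0$.
\end{proof}

\subsection{Local coordinates on the bands}

For admissible $y$ we introduce reference measures of mass $y_i$ and external fields on the line:
$$d\rho_i=\frac{y_i\,ds}{\pi\sqrt{1-s^2}},\quad V_i=0\quad(i\le m);\qquad
d\rho_i=\frac{\sqrt{4y_i-s^2}}{2\pi}\,ds,\quad V_i=\frac{s^2}2\quad(i>m).$$
When a band shrinks to a point, the map in the next lemma is the transformation for two coalescing turning points; compare \cite{Ol}.

\begin{lemma}\label{coord}
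Let $y^*$ be admissible. For $y$ near $y^*$ there are functions $s_{i,y}(\theta)$, holomorphic in a fixed complex neighborhood of $K_i(y^*)$ and real with positive derivative for real $\theta$, such that:

a) $s_{i,y}\to s_{i,y^*}$ uniformly as $y\to y^*$;

b) $s_{i,y}$ maps $K_i(y)$ onto $[-1,1]$ if $i\le m$, and onto $[-2\sqrt{y_i},2\sqrt{y_i}]$ if $i>m$, and it carries $\nu_y|_{\Gamma_i}$ to $\rho_i$;

c) $2U^{\nu_y}-(2U^{\rho_i}+V_i)\circ s_{i,y}$ is constant on $K_i(y^*)$ if $i\le m$, and on a fixed real neighborhood of $K_i(y^*)$ if $i>m$.
\end{lemma}

\begin{proof}
Suppose first that $y_i^*>0$. Define $s=s_{i,y}$ on the band by equating the distribution functions of $\nu_y|_{\Gamma_i}$ and $\rho_i$. In the interior both densities are positive and analytic. Near an endpoint, each distribution function, measured from that endpoint, is a power of a local conformal coordinate that depends continuously on $y$. The power is $1/2$ for both measures if $i\le m$, and $3/2$ for both if $i>m$. This gives the holomorphic extension, a) and b). For $i>m$, analytic continuation also gives
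\begin{equation}\label{ode}
(4y_i-s^2)\,s'(\theta)^2=(B_y/A)(e^{\ii\theta}).
\end{equation}

Now let $y_i^*=0$, and let $[\alpha,\beta]$ be the angular interval of $K_i(y)$. In a fixed disc about the point $K_i(y^*)$, write $B_y/A=pw^2$. Here $p(\theta)=(\theta-\alpha)(\beta-\theta)$, and $w$ is holomorphic, positive on the real axis and continuous in $y$. Let $w_0$ be the mean of $w$ over $[\alpha,\beta]$ with weight $p^{1/2}$; if $\alpha=\beta$, put $w_0=w(\alpha)$. The function
$$r(\theta)=p(\theta)^{-3/2}\int_\alpha^\theta p^{1/2}(w-w_0)$$
is single-valued, has no jump across $(\alpha,\beta)$, and is bounded near $\alpha$ and $\beta$. So it is holomorphic in the disc. As $y\to y^*$ it converges on a fixed circle, and hence inside that circle.

By the implicit function theorem, the equation
$$w_0\int_0^\ell\sqrt{(1+(\beta-\theta)t)(1-(\theta-\alpha)t)}\,dt=r(\theta)$$
has a holomorphic solution $\ell(\theta)$ in a smaller fixed disc, and this solution converges as $y\to y^*$. Put $\zeta=\theta+p\ell$. Multiplied by $p^{3/2}$, the equation reads $w_0\int_\theta^\zeta p^{1/2}=\int_\alpha^\theta p^{1/2}(w-w_0)$. Differentiating gives $w_0^2\,p(\zeta)\zeta'^2=pw^2$.

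The mass of the band is $y_i=w_0(\beta-\alpha)^2/16$. Hence $s=\sqrt{w_0}\,(\zeta-\frac{\alpha+\beta}2)$ satisfies \eqref{ode}, a) and b). For $y=y^*$ we have $s'(\alpha)=\sqrt{w_0}>0$.

For $i\le m$, both terms in c) are constant. For $i>m$, the derivative of $2U^{\rho_i}+V_i$ is $0$ for $s^2\le4y_i$ and $\operatorname{sgn}(s)\sqrt{s^2-4y_i}$ otherwise. So c) follows from \eqref{deriv}, \eqref{ode} and the monotonicity of $U^{\nu_y}$ on either side of the band.
\end{proof}

\section{Asymptotics for the occupation numbers}\label{s4}

\begin{proof}[Proof of Theorem \ref{occup}]
Put $y=k/n$, $\nu=\nu_y$ and $\xi=L-n\nu$. By Weyl's formula,
$$Z_k(\phi)=\frac1{\prod_ik_i!}\int_{\prod_i\Gamma_i^{k_i}}\prod_{j<j'}|z_j-z_{j'}|^2\,e^{\int\phi\,dL}\prod_j\frac{d\theta_j}{2\pi}.$$
Let $\QQ$ be the probability measure obtained by normalizing the integrand.

\textbf{Step 1.} A change of variables.

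For $\theta$ near the $i$th band of $y^*$ and $\theta'$ near the $i'$th, define
$$M(\theta,\theta')=\log|e^{\ii\theta}-e^{\ii\theta'}|-\delta_{ii'}\log|s_{i,y}(\theta)-s_{i,y}(\theta')| ,$$
where the second term is present only when $i=i'$. On the diagonal, $M=-\log s_{i,y}'$. By Lemma \ref{coord}, there is a complex neighborhood $\mathcal O$ of the bands such that $M$ extends holomorphically to $\mathcal O\times\mathcal O$ and converges uniformly there as $y\to y^*$. We may assume that $\phi$ is holomorphic in $\mathcal O$ and that $0\notin\mathcal O$.

Let $S_i=\overline{\Gamma_i}$ for $i\le m$. For $i>m$, let $S_i\subset\Gamma_i\cap\mathcal O$ be any closed arc that contains $K_i(y^*)$ in its interior. Let $\mathcal S$ be the event that all points lie in $\bigcup S_i$. On $\mathcal S$, use the variables $s_j=s_{i,y}(\theta_j)$. If $\Delta_i$ is the Vandermonde determinant of the variables coming from $\Gamma_i$, then
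$$\prod_{j<j'}|z_j-z_{j'}|^2\prod_jd\theta_j=\exp\Big(\iint M\,dL\,dL\Big)\prod_i\Delta_i^2\prod_jds_j .$$

By Lemma \ref{coord}, $2\int M(\theta,\cdot)\,d\nu$ equals $-V_i(s_{i,y}(\theta))$ plus a constant on $S_i$. Also $\xi(S_i)=0$, and $\iint M\,d\nu\,d\nu=-J(y)+\sum_iI(\rho_i)$. Substituting $L=n\nu+\xi$ gives the exact identity
\begin{equation}\label{factor}
Z_k(\phi)\,\QQ(\mathcal S)=e^{-n^2J(y)+n\int\phi\,d\nu}\;\E_0\big[1_{\mathcal S}e^{X_n}\big]\prod_i\mathcal Z_i,\qquad X_n:=\iint M\,d\xi\,d\xi+\int\phi\,d\xi .
\end{equation}
Here $\E_0$ is expectation for the law $\PP_0$ of $2m$ independent ensembles with densities proportional to $\Delta_i^2e^{-n\sum V_i(s_j)}$. These are Legendre ensembles on $[-1,1]$ for $i\le m$ and Gaussian unitary ensembles on $\R$ for $i>m$. The constants are
$$\mathcal Z_i=\frac{e^{n^2(I(\rho_i)+\int V_i\,d\rho_i)}}{k_i!\,(2\pi)^{k_i}}\int\Delta_i^2\,e^{-n\sum V_i(s_j)}\prod ds_j .$$

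The integral divided by $k_i!$ is the product of the squared norms of the first $k_i$ monic orthogonal polynomials. For $i>m$ this product is $(2\pi)^{k_i/2}n^{-k_i^2/2}\prod_{j<k_i}j!$, and $I(\rho_i)+\int V_i\,d\rho_i=y_i^2(\frac34-\frac12\log y_i)$. Hence $\mathcal Z_i=b(k_i)$. For $i\le m$ we have $I(\rho_i)=y_i^2\log2$, and the Legendre norms give
$$\mathcal Z_i=\prod_{j<k_i}\frac{2\cdot16^j\,j!^4}{\pi(2j+1)\,(2j)!^2}\sim c\,(ny_i^*)^{-1/4},$$
because the $j$th factor is $1-\frac1{4j}+O(j^{-2})$.

It remains to show that $\QQ(\mathcal S)\to1$ exponentially fast and that the expectation in \eqref{factor} has a finite positive limit.

\textbf{Step 2.} The limit of $X_n$ under $\PP_0$.

Consider the $l$-point Legendre ensemble, or the $l$-point Gaussian ensemble with weight $e^{-ls^2/2}$. Let $\xi_l$ be its counting measure minus $l$ times the arcsine or the semicircle law, respectively. We use two classical facts as $l\to\infty$:
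\begin{itemize}
\item The extreme points of the Gaussian ensemble tend to $\pm2$ in probability \cite{AGZ}.
\item For each real $f\in C_b^\infty(\R)$, the variable $\int f\,d\xi_l$ converges in law to a Gaussian variable. See \cite{Jo} for the Gaussian ensemble and \cite[Theorem 1.20]{DIK1} for the Legendre ensemble.
\end{itemize}
The Christoffel--Darboux formula gives $\operatorname{Var}\int f\,d\xi_l\le\|f'\|_\infty^2$. Together with convergence in law, this shows that the means are bounded for each $f$. The uniform boundedness principle in $C_b^\infty(\R)$ then provides $r$ such that
\begin{equation}\label{moment}
\E\Big|\int f\,d\xi_l\Big|^2\le c\,\|f\|_{C^r}^2\qquad\text{for all $f$ and $l$.}
\end{equation}

In the variable $s$, the $i$th component of $\xi$ is $\xi_{k_i}$, dilated by $\sqrt{y_i}\le1$ if $i>m$. So it also satisfies \eqref{moment}. If $y_i^*>0$, its integrals against any finite set of functions in $C_b^\infty$ converge jointly in law.

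If $y_i^*=0$, these integrals tend to $0$ in probability, whether or not $k_i$ is bounded. Indeed, the extreme points in $\xi_l$ are tight over all $l$, the total mass of $\xi_l$ is zero, and $f(\sqrt{y_i}\,\cdot)-f(0)\to0$ in $C^r$ on compact sets. So \eqref{moment} applies after a cutoff.

The facts about extreme points also give $\PP_0(\mathcal S)\to1$. Now cut off $M$ and $\phi$ smoothly near the reference intervals and expand them in Fourier series in the variables $s$. The coefficients converge as $n\to\infty$, and they decay faster than any power, uniformly in $n$. By \eqref{moment}, the tails of the series contribute to $X_n$ an amount that is uniformly small in probability. Hence under $\PP_0$ the variable $X_n$ converges in law to a finite variable $X$, whose law depends only on $y^*$ and $\phi$.

In particular $\liminf\E_0[1_{\mathcal S}e^{X_n}]>0$. By \eqref{factor},
\begin{equation}\label{lower}
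Z_k(\phi)\ge e^{-n^2J(y^*)-o(n^2)}.
\end{equation}

\textbf{Step 3.} Confinement under $\QQ$.

Put $\nu_*=\nu_{y^*}$. By \eqref{ldp} and \eqref{lower}, $L/n$ lies outside any fixed weak neighborhood of $\nu_*$ with $\QQ$-probability $O(e^{-cn^2})$.

Let $i>m$, and let $U_0$ be the minimum of $U^{\nu_*}$ on $\overline{\Gamma_i}$. It is attained only on $K_i(y^*)$. Choose $\ve>0$ and an arc $S'\subset\Gamma_i$ such that $U^{\nu_*}\ge U_0+4\ve$ on $\Gamma_i\setminus S_i$ and $U^{\nu_*}\le U_0+\ve$ on $S'$.

Given all the other points, a point of $\Gamma_i$ has density proportional to $|q|^2e^\phi$, where $q$ is the monic polynomial that vanishes at the others. Suppose that the normalized zero counting measure of $q$ is close enough to $\nu_*$. The principle of descent gives $\log|q|\le-n(U_0+3\ve)$ on $\Gamma_i\setminus S_i$. The mean of a potential over $S'$ is weakly continuous in the measure, so the mean of $\log|q|$ over $S'$ is at least $-n(U_0+2\ve)$.

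By Jensen's inequality, the point lies outside $S_i$ with conditional probability $O(e^{-2\ve n})$. Summing over the points gives $\QQ(\mathcal S)=1-O(e^{-cn})$. The arcs $S_i$ may be chosen arbitrarily close to the bands, so the case $\phi=0$ proves the last assertion of the theorem.

\textbf{Step 4.} Tightness of $X_n$ under $\QQ$.

Let $v$ be real and vanish at the $a_l$. Apply $T_{\pm1/n}$ to every variable in Weyl's formula. The Jacobian is the diagonal part of the double integral in \eqref{var} for the measure $L$. Therefore
$$\E_\QQ\exp\big(\pm D_v(L)/n+O(1)\big)=1 .$$
It follows that $\E_\QQ|D_v(L/n)|=O(1/n)$, uniformly for $v$ bounded in $C^1$. By linearity the same holds for complex $v$.

Surround each $S_i$ by a smooth Jordan curve $\gamma_i$, symmetric with respect to $\T$. Choose the curves so that their closed interiors are disjoint and lie in $\mathcal O$, and put $\gamma=\bigcup\gamma_i$. Norms and distances below are taken in $L^1(\gamma)$. Let $\mathcal R$ be the span of the $2m$ functions $z\mapsto q_z(a_l)$, and on $\mathcal S$ put $\Xi(z)=\int q_z\,d\xi$.

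Apply the preceding bound to $\chi v_z$ for $z\in\gamma$, where the cutoff $\chi$ equals $1$ near $\bigcup S_i$ and $0$ near $\gamma\cap\T$. Subtract \eqref{loop} for $\nu$ from \eqref{loop} for $L/n$, and multiply by $n$. Since $\Phi_\nu^2-1\in\mathcal R$, we find that
\begin{equation}\label{dist}
\operatorname{dist}\big((\Phi_{L/n}+\Phi_\nu)\,\Xi,\ \mathcal R\big)\quad\text{is bounded in $\QQ$-probability.}
\end{equation}
Since $\xi(S_i)=0$, the function $\Xi$ lies in the closed subspace $\mathcal X\subset L^1(\gamma)$ defined by
$$\oint_{\gamma_i}\Xi(z)\frac{dz}z=0\quad\text{for all }i,\qquad\oint_\gamma\frac{\Xi(z)}{z-a_1}\,dz=0 .$$
For a function holomorphic outside $\gamma$, the last condition says that it vanishes at $\infty$.

Put $\Phi_*=\Phi_{\nu_*}$; it has no zeros on $\gamma$. We claim that $\Phi_*\mathcal X\cap\mathcal R=\{0\}$. Suppose that $\Xi_0=\Phi_*^{-1}\sum_lc_lq_z(a_l)$ lies in $\mathcal X$. Then $\Xi_0(0)=\Xi_0(\infty)=\sum c_l=0$. By reflection in $\T$, the periods of $\Xi_0\,dz/z$ are real when the $c_l$ are real. We may therefore treat the real and imaginary parts of the $c_l$ separately and assume that they are real.

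At a band that is a single point, $\Xi_0$ has at most a simple pole, and the vanishing period removes it. At the endpoints of the other bands, $\Xi_0$ has at most inverse square root singularities. Hence $\Xi_0\,dz/z$ has a bounded single-valued primitive on $\overline\C\setminus\operatorname{supp}\nu_*$.

On both sides of a band, $q_z(a_l)$ is imaginary and $\Phi_*$ is real, so the differential is real along the band. The boundary values of the primitive thus lie on finitely many horizontal lines. No nonempty bounded open set has its boundary in such a union. By the open mapping theorem the primitive is constant, and the claim follows.

Since $\mathcal R$ is finite-dimensional, the claim gives $\|\Xi\|\le c\operatorname{dist}(\Phi_*\Xi,\mathcal R)$ for all $\Xi\in\mathcal X$. By Step 3, $\Phi_{L/n}+\Phi_\nu\to2\Phi_*$ uniformly on $\gamma$ in probability. So \eqref{dist} implies that $\|\Xi\|$ is bounded in probability.

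For $f$ holomorphic in $\mathcal O$, Cauchy's formula gives
$$\int f\,d\xi=-\frac1{4\pi\ii}\oint_\gamma f(z)\,\Xi(z)\frac{dz}z .$$
Therefore $|X_n|\le c(\|\Xi\|^2+\|\Xi\|)$, and $X_n$ is tight under $\QQ$.

\textbf{Step 5.} Conclusion.

The law $\QQ(\,\cdot\mid\mathcal S)$ has density proportional to $1_{\mathcal S}e^{X_n}$ with respect to $\PP_0$. By Step 2, for all but countably many $T$,
$$\E_0\big[1_{\mathcal S}e^{X_n}\big]\;\QQ\big(|X_n|\le T\mid\mathcal S\big)=\E_0\big[1_{\mathcal S}e^{X_n};\,|X_n|\le T\big]\longrightarrow\E\big[e^X;\,|X|\le T\big].$$
By Step 4, the lower limit in $n$ of the conditional probability tends to $1$ as $T\to\infty$. Hence $\E_0[1_{\mathcal S}e^{X_n}]$ is bounded and converges to $\E e^X\in(0,\infty)$. Substituting this in \eqref{factor} completes the proof.
\end{proof}

\end{document}
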